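# Complexity and Additive Approximation of the Minimum Changeover Cost Arborescence Problem on Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a digraph on $n$ nodes whose arcs have $k$ colors, with $k$ fixed. A spanning arborescence pays one changeover for each arc whose color differs from that of the arc preceding it. Minimizing the number of changeovers for a given root is known to be very hard to approximate. We ask what happens when every two nodes are joined by an arc. We give a polynomial algorithm with additive error $O(\log^* n)$. Already for tournaments with three colors, we prove that additive error $\frac12\log^* n-3$ cannot be guaranteed in polynomial time unless P=NP. For two colors the error of the algorithm is an absolute constant. These results rest on a partition version of the Erdős–Sands–Sauer–Woodrow problem. A $k$-colored tournament is known to be *covered* by a bounded number of monochromatic arborescences. We show that the worst-case number needed to *partition* its nodes is bounded for $k=2$, and is $\Theta(\log^* n)$ for every fixed $k\ge3$.

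*Keywords:* changeover cost, arborescence, tournament, monochromatic partition, computational complexity, additive approximation

## 1. Introduction

An instance of the Minimum Changeover Cost Arborescence problem (MinCCA) consists of a digraph $G=(N,A)$ on $n$ nodes, a color $c(u,v)\in\{1,\dots,k\}$ for each arc, a root $r$ from which all nodes can be reached, and a non-negative $k\times k$ matrix $D$. The *changeover cost* $d(T)$ of an arborescence $T$ is the sum of $d_{c(u,v),c(v,w)}$ over all pairs of consecutive arcs $(u,v),(v,w)$ of $T$. We write $opt$ for the minimum cost of a spanning arborescence rooted at $r$.

Throughout the paper $k\ge2$ is fixed and $D$ has zero diagonal. Its largest entry is $d_{\max}$, and the costs are *uniform* if all off-diagonal entries equal 1. We put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and $\log^* n$ is the least $i$ with $n\le \mathrm{tow}(i)$.

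The problem was introduced in [10]. Galbiati, Gualandi, Traversi and Baumann [11] prove polynomial inapproximability with three colors and logarithmic inapproximability with two, on digraphs of bounded degree. Stronger hardness results and algorithms for special cases are given in [15], and bounded treewidth and related parameters are treated in [13, 14].

Here we turn to dense networks, and ask how many changeovers can still be forced when every two nodes are linked. Such a digraph is *semicomplete*, and it is a *tournament* if it has no pair of opposite arcs. To our knowledge MinCCA has not been studied on these classes.

One source of cost is evident. If a tournament consists of a Hamiltonian path starting at $r$, with all other arcs pointing backwards, then that path is the only feasible solution and may have $n-2$ changeovers. We show that, apart from the cost of one path, very little ever has to be paid. Recall that a *king* is a node from which every node is reached by a path of at most two arcs, and that every semicomplete digraph has one [18]. For uniform costs and any king $x$, we prove that the cheapest path from $r$ to $x$ determines $opt$ up to an additive $O(\log^* n)$. For $k\ge3$ this order of magnitude cannot be improved, either for this bound or, unless P=NP, for any polynomial algorithm. For $k=2$ the error is bounded.

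The closest earlier work concerns the Erdős–Sands–Sauer–Woodrow problem [20]. Bousquet, Lochet and Thomassé [4] proved that every $k$-colored tournament has a set of $f(k)$ nodes from which all nodes are reached by monochromatic paths. Lower and upper bounds on $f(k)$ appear in [3] and [6], respectively. Hence a bounded number of monochromatic arborescences covers the tournament. These may overlap, however, whereas in MinCCA each node is entered in a single color, so what we need is a partition. In undirected complete graphs a bounded number of monochromatic trees suffices also for a partition [7, 16]. We show that in tournaments this remains true for two colors and fails for three.

Our upper bounds adapt the recursive decomposition and the sampling argument of [4], which in turn use the tournament game [9]. We restrict this game to distributions without heavy points, as in the minimax proof of the hard-core lemma [17]. The repeated reduction of an instance to logarithmic size recalls the Asymmetric $k$-Center problem, whose multiplicative approximation threshold is $\Theta(\log^* n)$ [5, 19].

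Section 2 contains the lower bounds and the hardness result. Section 3 proves the two partition theorems. Section 4 derives the algorithm and the bounds for MinCCA, and Section 5 gives some conclusions.

## 2. Complexity

In this section the costs are uniform. Given a spanning arborescence $T$, label each node $v$ other than the root with the color $g(v)$ of the arc of $T$ entering it. Call $v$ *charged* if its parent is not the root and has a label different from $g(v)$. Then $d(T)$ is the number of charged nodes.

A *piece* is an arborescence contained in $G$ whose arcs all have the same color. A single node is also a piece.

We first construct a 3-colored transitive tournament $H_h$ with levels $L_0,\dots,L_h$. Level $L_0$ is a single node $s$. For $j\ge1$, let $\gamma_j=2$ if $j$ is odd and $\gamma_j=3$ if $j$ is even. The nodes of $L_j$ are all the maps
$$f:\;L_0\cup\dots\cup L_{j-1}\longrightarrow\{1,2,3\}\setminus\{\gamma_j\}.$$
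For each $f\in L_j$ and each $u$ in an earlier level there is an arc $(u,f)$ of color $f(u)$. The nodes of $L_j$ are ordered arbitrarily, and each sends an arc of color $\gamma_j$ to all later nodes of $L_j$. We denote the first node of $L_j$ by $e_j$.

The number $t_h$ of nodes of $H_h$ satisfies $t_0=1$ and $t_h=t_{h-1}+2^{t_{h-1}}$. Thus $t_h+1\le 2^{t_{h-1}+1}$, and by induction
$$t_h<\mathrm{tow}(h+1). \tag{1}$$

Given any labeling $g$ of the nodes of $H_h$, call $v$ *supported* if $H_h$ has an arc $(u,v)$ with $g(u)=c(u,v)=g(v)$. Suppose that $H_h$ lies in $G$ and does not contain the root, and that $g$ comes from a spanning arborescence. Then an unsupported node whose parent lies in $H_h$ is charged.

**Lemma 1.** *For every labeling $g$, each of the levels $L_1,\dots,L_h$ contains an unsupported node.*

*Proof.* If some node of $L_j$ has label $\gamma_j$, the first such node is unsupported, because its entering arcs of color $\gamma_j$ all come from earlier nodes of $L_j$.

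Otherwise, take $f\in L_j$ with $f(u)\ne g(u)$ for all $u$ in earlier levels. It exists because two values are allowed for each $f(u)$. No earlier level supports $f$. No node of $L_j$ supports it either, since $g(f)\neq\gamma_j$. □

**Theorem 1.** *With uniform costs, the following hold.*

*(i) For every $n$ there is a 3-colored transitive tournament on $n$ nodes whose nodes cannot be partitioned into fewer than $\log^* n-1$ pieces.*

*(ii) For every $n\ge2$ there is a 3-colored tournament on $n$ nodes, rooted at a king, with $opt\ge\log^* n-2$.*

*(iii) For infinitely many $n$ there is a 4-colored tournament on $n$ nodes in which every spanning arborescence, whatever its root, costs at least $\log^* n-2$.*

*Proof.* (i) Let $t_h\le n<t_{h+1}$, so that $h\ge\log^* n-2$ by (1). Append $n-t_h$ nodes at the end of the transitive order of $H_h$, coloring the new arcs arbitrarily. Given a partition, label each node with the color of its piece (any color for a single node). Every unsupported node of $H_h$, including $s$, is the root of its piece. By Lemma 1 there are at least $h+1$ pieces.

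(ii) Take the tournament of (i) on $n-1$ nodes. Now $n\le t_{h+1}$, so again $h\ge\log^* n-2$. Add a root $r$ with an arc to $s$ and arcs from all the other nodes. Then $r$ is a king. Every node of $L_1,\dots,L_h$ has its parent in $H_h$, so each of these levels contains a charged node.

(iii) For $h\ge1$ take three copies $H^1,H^2,H^3$ of $H_h$, and rename the colors of $H^i$ to be $\{1,2,3,4\}\setminus\{i\}$. Add all arcs from $H^i$ to $H^{i+1}$, with color $i$, where indices are taken cyclically. No arc of color $i$ enters a node of $H^i$.

If the root lies in $H^i$, then every node of $H^{i+2}$ with its parent in $H^{i+1}$ is therefore charged. So is every unsupported node of $H^{i+2}$ with its parent in $H^{i+2}$. Hence the cost is at least $h$, while $n=3t_h\le\mathrm{tow}(h+2)$. □

We now describe the reduction from 3-SAT used in Theorem 2. Its gadget is a colored variant of the classical two-path construction of [8]. Let $\varphi$ be a formula with variables $z_1,\dots,z_p$ and clauses $C_1,\dots,C_q$. The tournament $W$ has nodes $\alpha_0,\dots,\alpha_p$ and $\beta_0,\dots,\beta_q$, a node $o_l$ for each literal $l$, and a node $o_{l,j}$ whenever $l$ occurs in $C_j$. Its arcs are as follows.

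- For each $l\in\{z_i,\bar z_i\}$ there is a path of color 2, the *track* of $l$. It starts at $\alpha_{i-1}$, passes through $o_l$ and all the nodes $o_{l,j}$, and ends at $\alpha_i$.
- For each node $o_{l,j}$ there are arcs $(\beta_{j-1},o_{l,j})$ and $(o_{l,j},\beta_j)$ of color 3.
- Every remaining pair is joined by an arc of color 1, oriented arbitrarily.

A path of color 2 from $\alpha_0$ to $\alpha_p$ uses one track per variable, and we regard the corresponding literals as false. A path of color 3 from $\beta_0$ to $\beta_q$ selects one literal occurrence per clause. Hence two such paths can be chosen node-disjoint if and only if $\varphi$ is satisfiable.

We may assume $|W|\ge t_2=11$. Let $h\ge1$ be the largest integer with $t_{2h}\le|W|$. The tournament $G$ consists of a root $r$, the tournament $H_{2h}$, and copies $W_1,\dots,W_h$ of $W$, joined as follows.

- In each $W_i$, the root sends an arc of color 2 to $\alpha_0$, an arc of color 3 to $\beta_0$, and arcs of color 1 to all other nodes.
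- The root sends an arc to $s$ and receives arcs from the rest of $H_{2h}$, all of color 1.
- Two *exit arcs* leave $W_i$, namely $(\alpha_p,e_{2i-1})$ of color 2 and $(\beta_q,e_{2i})$ of color 3.
- All other arcs between $H_{2h}$ and $W_i$ point to $W_i$ and have color 1. Arcs between different copies of $W$ have color 1 and arbitrary orientation.

The root is a king, and $n\le(h+2)|W|\le|W|^2\le2^{|W|}$, so the reduction is polynomial. Since $|W|<t_{2h+2}<\mathrm{tow}(2h+3)$, we obtain
$$h\ge\tfrac12\log^* n-2. \tag{2}$$

**Theorem 2.** *On 3-colored tournaments with uniform costs and a king as root, it is NP-hard to distinguish $opt=0$ from $opt\ge\max\{1,\frac12\log^* n-2\}$. Hence, unless P=NP, there is no function $\rho$ for which a polynomial algorithm guarantees cost at most $\rho(n)\,opt+\frac12\log^* n-3$ on all large instances of this kind.*

*Proof.* Suppose that $\varphi$ is satisfiable. In each $W_i$ take the two disjoint paths, each preceded by its arc from $r$ and followed by its exit arc. Join each $e_j$ to the rest of $L_j$. Join $r$ to $s$ and to the unused nodes of the $W_i$. This arborescence has cost 0.

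Suppose now that $\varphi$ is unsatisfiable, and let $T$ be a spanning arborescence. By (2), it suffices to show that each set $W_i\cup L_{2i-1}\cup L_{2i}$ contains a charged node. Assume that one of them does not.

By Lemma 1, level $L_{2i-1}$ has an unsupported node. As this node is not charged, its parent lies outside $H_{2h}$. So it is $e_{2i-1}$, it is entered by the exit arc, and the node $\alpha_p$ of $W_i$ has label 2.

Apart from $(r,\alpha_0)$, every arc of color 2 entering a node of $W_i$ lies on a track of $W_i$. Since no node of $W_i$ is charged, following parents from $\alpha_p$ yields a path of color 2 from $\alpha_0$ to $\alpha_p$ whose nodes all have label 2. In the same way, $L_{2i}$ yields a path of color 3 from $\beta_0$ to $\beta_q$ whose nodes all have label 3. These two paths are disjoint, so $\varphi$ is satisfiable, a contradiction. □

## 3. Monochromatic Partitions

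In this section $G$ is a tournament. A piece is *planted* if its root has at most one child. We need planted pieces because changeovers are paid per outgoing arc, so a root with many children is expensive to enter in the wrong color.

Let $\Gamma^-(v)$ and $\Gamma^+(v)$ be the sets of in-neighbors and out-neighbors of $v$. A subscript $a$ restricts them to arcs of color $a$. A set *dominates* $v$ if it meets $\Gamma^-(v)$, and dominates $v$ *in color $a$* if it meets $\Gamma^-_a(v)$. It dominates a set if it dominates each of its nodes.

Every random choice below serves to make a non-negative random variable smaller than 1. In each case the variable has expectation less than 1, and its conditional expectations are explicit sums. The choice can therefore be made deterministically in polynomial time by the method of conditional expectations [2].

### 3.1. Weights and Seeds

For $X\subseteq N$ and an integer $m\le|X|$, let $\Delta_m(X)$ be the polytope of probability distributions on $X$ that give each node weight at most $1/m$. For distributions $w,y$ on $X$ put
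$$B(w,y)=\sum_{(u,v)\in A}w(u)y(v)=\sum_v y(v)\,w(\Gamma^-(v))=\sum_u w(u)\,y(\Gamma^+(u)).$$
By the minimax theorem we may define
$$\mathrm{val}(p,m)=\max_{w\in\Delta_p(X)}\;\min_{y\in\Delta_m(X)}B(w,y)=\min_{y\in\Delta_m(X)}\;\max_{w\in\Delta_p(X)}B(w,y).$$
Optimal strategies $w$ and $y$ are found by linear programming.

**Lemma 2.** *Let $3\le m\le p\le|X|$, and let $w,y$ be optimal strategies for $\mathrm{val}(p,m)$. Then:*

*(a) $\mathrm{val}(m,m)\ge1/3$;*

*(b) fewer than $m$ nodes $v\in X$ have $w(\Gamma^-(v))<\mathrm{val}(p,m)$;*

*(c) fewer than $p$ nodes $v\in X$ have $y(\Gamma^+(v))>\mathrm{val}(p,m)$.*

*Proof.* For every $y'\in\Delta_m(X)$ we have $B(y',y')=\frac12\big(1-\sum_v y'(v)^2\big)\ge\frac12(1-\frac1m)\ge\frac13$, which gives (a). If (b) failed, the uniform distribution on $m$ offending nodes would contradict the optimality of $w$. Part (c) is symmetric. □

Put $\varepsilon=1/(3k)$. Given $m\ge3$ and a depth $\ell$, we define sets $X_\sigma$ indexed by the words $\sigma$ of length at most $\ell$ over the colors. For the empty word the set is $N$. For a word $\sigma$ of length less than $\ell$ there are two cases.

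- If $|X_\sigma|<m$, we *discard* the nodes of $X_\sigma$ and leave all the sets $X_{\sigma a}$ empty.
- Otherwise, Lemma 2 gives $w_\sigma\in\Delta_m(X_\sigma)$ such that fewer than $m$ nodes $v\in X_\sigma$ have $w_\sigma(\Gamma^-(v))<1/3$. We discard these nodes and partition the others into sets $X_{\sigma1},\dots,X_{\sigma k}$ so that
$$w_\sigma(\Gamma_a^-(v))\ge\varepsilon\qquad\text{for all } v\in X_{\sigma a}. \tag{3}$$

Fewer than $k^\ell m$ nodes are discarded in total. Every other node lies in exactly one set $X_\omega$ with $\omega$ of length $\ell$. By (3), each node of $X_{\sigma a}$ has at least $\varepsilon m$ entering arcs of color $a$.

Our planted pieces will grow from single arcs, called *seeds*, which the next lemma provides.

**Lemma 3.** *Suppose that color $a$ occurs at least twice in $\sigma$. Let $\mu$ be a distribution on $N$, let $t$ be a positive integer, and let $Q\subseteq N$ satisfy $|Q|+2t\le\varepsilon m/2$. One can find in polynomial time at most $t$ node-disjoint arcs of color $a$, avoiding $Q$, whose heads dominate in color $a$ all of $X_\sigma$ except a set of $\mu$-weight at most $(1-\varepsilon/2)^t$.*

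*Proof.* Assume $X_\sigma\ne\emptyset$, and let $\sigma'a$ be the prefix of $\sigma$ that ends at the second occurrence of $a$. We choose the arcs one at a time. Let $Q'$ consist of $Q$ and the ends of the arcs already chosen. Let $U$ be the part of $X_\sigma$ that their heads do not yet dominate in color $a$.

We have $w_{\sigma'}(Q')\le|Q'|/m\le\varepsilon/2$. So (3) gives $w_{\sigma'}(\Gamma_a^-(v)\setminus Q')\ge\varepsilon/2$ for each $v\in U$, and therefore
$$\sum_{x\in X_{\sigma'}\setminus Q'}w_{\sigma'}(x)\,\mu\big(\Gamma_a^+(x)\cap U\big)\ge\frac\varepsilon2\,\mu(U).$$
Hence some $x\in X_{\sigma'}\setminus Q'$ has $\mu(\Gamma_a^+(x)\cap U)\ge\frac\varepsilon2\mu(U)$.

Since $a$ occurs in $\sigma'$, we have $|\Gamma^-_a(x)|\ge\varepsilon m>|Q'|$. We choose an arc of color $a$ entering $x$ from outside $Q'$. Each such step multiplies $\mu(U)$ by at most $1-\varepsilon/2$. □

Call a word $\sigma a$ *terminal* if $a$ occurs exactly twice in $\sigma$ and no color occurs more than twice in $\sigma$.

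### 3.2. Any Fixed Number of Colors

**Lemma 4.** *There are constants $q$ and $b$, depending only on $k$, such that in every $k$-colored tournament on $n\ge2$ nodes one can find in polynomial time at most $q$ disjoint planted pieces covering all but at most $b\ln n$ nodes.*

*Proof.* Let $t$ be the least integer with $(1-\varepsilon/2)^t\le\varepsilon/4$. Set
$$K=k^{2k+1},\qquad q=Kt,\qquad m=\big\lfloor\max\{4q/\varepsilon,\;12k^2\ln n\}\big\rfloor+1,$$
and construct the sets $X_\sigma$ to depth $2k+1$. Each word of length $2k+1$ has exactly one terminal prefix. So there are at most $K$ terminal words, and every node that is not discarded lies in $X_{\sigma a}$ for one of them.

For each terminal word $\sigma a$ with $X_{\sigma a}\neq\emptyset$, apply Lemma 3 to $\sigma$, $a$ and $\mu=w_\sigma$, avoiding all earlier seeds. This is allowed because $2q\le\varepsilon m/2$. Let $Q$ be the final set of seed nodes. Let $M_a$ be the set of nodes outside $Q$ that are dominated in color $a$ by the heads of the seeds of color $a$.

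If $\sigma a$ is terminal and $v\in X_{\sigma a}$, then
$$w_\sigma\big(\Gamma_a^-(v)\cap M_a\big)\ge\varepsilon-\frac\varepsilon4-\frac{|Q|}m\ge\frac\varepsilon4 ,$$
and so $|\Gamma_a^-(v)\cap M_a|\ge\varepsilon m/4$.

Give each node an independent uniformly random color. Call a node an *$a$-relay* if it receives color $a$ and lies in $M_a$. For $v$ as above, the probability that $\Gamma_a^-(v)$ contains no $a$-relay is at most
$$(1-1/k)^{\varepsilon m/4}\le e^{-m/(12k^2)}<1/n .$$
We may therefore fix a choice in which this happens for no $v$.

Attach each $a$-relay, by an arc of color $a$, to the head of a seed of color $a$. Then attach each still uncovered node of each terminal set $X_{\sigma a}$, by an arc of color $a$, to an $a$-relay. Every seed has now grown into a planted piece. Only discarded nodes can remain, and their number is less than $Km\le b\ln n$ for a suitable $b$. □

**Theorem 3.** *For fixed $k$, the nodes of every $k$-colored tournament on $n\ge2$ nodes can be partitioned in polynomial time into $O(\log^* n)$ planted pieces.*

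*Proof.* Choose $n_0\ge2$ such that $b\ln(b\ln n)\le\log_2n$ for all $n>n_0$. Apply Lemma 4 repeatedly to the tournament induced by the uncovered nodes, until at most $n_0$ remain. Two consecutive rounds reduce their number from $n'$ to at most $\log_2n'$, so there are at most $2\log^* n$ rounds. Taking the remaining nodes as single pieces gives at most $2q\log^* n+n_0$ pieces. □

By Theorem 1(i), this order of magnitude is optimal for every $k\ge3$, even if the pieces need not be planted.

### 3.3. Two Colors

With two colors there is a recursion that creates no new pieces. It starts from ten dominating sets whose colors we are free to choose.

**Lemma 5.** *Let $F_1,\dots,F_{10},U$ be disjoint sets of nodes in a 2-colored tournament, such that each $F_i$ dominates $U$, and let $F=\bigcup_i F_i$. Then $F\cup U$ can be partitioned in polynomial time into pieces whose roots are the nodes of $F$.*

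*Proof.* We use induction on $|U|$. For each $v\in U$ and each $i$, fix one arc from $F_i$ to $v$. The *type* $\tau(v)$ is the set of indices $i$ for which this arc has color 2.

For a 5-element set $I\subseteq\{1,\dots,10\}$, *plan $I$* uses color 1 for the pieces rooted in $F_i$ when $i\in I$, and color 2 otherwise. Under plan $I$, a node $v$ can be attached to $F$ in color 1 if $I\setminus\tau(v)\ne\emptyset$, and in color 2 if $\tau(v)\setminus I\ne\emptyset$. Consequently:

- if $\tau(v)\ne I$, then $v$ can be attached in some color;
- if $\tau(v)\ne I$ and $|\tau(v)|=5$, then $v$ can be attached in either color.

For each of the 252 sets $I$, let $U_I$ be the set of nodes of type $I$. If some $U_I$ is empty, use plan $I$ and attach all nodes of $U$ as leaves. This covers the case $U=\emptyset$.

Otherwise, define the *cross degree* of $v\in U_I$ as its number of in-neighbors in the other 251 sets $U_J$. In each $U_J$ choose a representative of minimum cross degree. Let $I$ be such that the representative of $U_I$ has the largest cross degree, say $\delta$. The 252 representatives induce a tournament, so $\delta\ge126$.

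Put $Z=\bigcup_{J\ne I}U_J$, and let $u_1,\dots,u_{10}$ be ten representatives in $Z$. Split $Z$ into $F'_1,\dots,F'_{10}$ by placing $u_i$ in $F'_i$ and all other nodes independently and uniformly at random.

The set $F'_i$ can fail to dominate $v\in U_I$ only if $(v,u_i)$ is an arc. There are at most $10\delta$ such pairs $(v,i)$, since each $u_i$ has cross degree at most $\delta$. Each $v\in U_I$ has at least $\delta-10$ randomly placed in-neighbors. The expected number of failures is thus at most $10\delta\cdot0.9^{\delta-10}$, which is less than 1 for $\delta\ge126$. So we can make every $F'_i$ dominate $U_I$.

By induction, $Z\cup U_I$ is partitioned into pieces rooted at the nodes of $Z$. Now use plan $I$. Each node of $Z$ can be attached to $F$ in either color, and we attach it in the color of its piece. The remaining nodes of $U$ have type different from $I$ and are attached as leaves. There is only one recursive call, so the time is polynomial. □

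Lemma 3 will give us a free choice of color only on most of a set, as measured by a distribution fixed in advance. The next lemma finds a distribution for which this is enough. For the rest of the section let $m=10^7$.

**Lemma 6.** *For every $X\subseteq N$ with $|X|\ge m$ there are $\mu\in\Delta_m(X)$ and $E\subseteq X$, with $|E|<m$, such that every $F\subseteq X$ with $\mu(F)\ge0.995$ can be split into ten sets, each dominating $X\setminus(F\cup E)$. The distribution, the set $E$ and the split can be found in polynomial time.*

*Proof.* Let $p$ be the largest integer with $m\le p\le|X|$ and $\mathrm{val}(p,m)\ge0.02$. It exists by Lemma 2(a). Lemma 2(b) gives $w\in\Delta_p(X)$ and a set $E$ of fewer than $m$ nodes such that
$$w(\Gamma^-(v))\ge0.02\qquad\text{for all }v\in X\setminus E. \tag{4}$$
There are also $y\in\Delta_m(X)$ and a set $Z\subseteq X$ of at most $p$ nodes such that
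$$y(\Gamma^+(v))<0.02\qquad\text{for all }v\in X\setminus Z. \tag{5}$$
Indeed, if $p=|X|$ we take $Z=X$ and any $y$. Otherwise we apply Lemma 2(c) to $\mathrm{val}(p+1,m)<0.02$.

Put $\mu=(w+y)/2$. If $\mu(F)\ge0.995$, then $w(F)\ge0.99$ and $y(F)\ge0.99$. By (4), every node of $Z\setminus E$ has at least $p/100$ in-neighbors in $F$.

Place each node of $F$ independently and uniformly in one of $F_1,\dots,F_{10}$. Let $\Phi_1$ count the pairs $(v,i)$ such that $v\in Z\setminus E$ is not dominated by $F_i$, and let
$$\Phi_2=\sum_{i=1}^{10}\left(\frac{y(F_i)-y(F)/10}{0.07}\right)^2 .$$
Since $p\ge10^7$, we have $\mathbb E\,\Phi_1\le10p\cdot0.9^{p/100}<\frac12$. The variance of $y(F_i)$ is at most $0.09/m$, so $\mathbb E\,\Phi_2\le184/m<\frac12$. Fix a split with $\Phi_1+\Phi_2<1$.

Each $F_i$ then dominates $Z\setminus E$, and $y(F_i)>0.099-0.07>0.02$. If $v\in X\setminus(F\cup Z)$, then (5) shows that $F_i\not\subseteq\Gamma^+(v)$. Hence $F_i$ dominates $v$ as well. □

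**Theorem 4.** *There is an absolute constant $C$ such that the nodes of every 2-colored tournament can be partitioned in polynomial time into at most $C$ planted pieces.*

*Proof.* Here $\varepsilon=1/6$. Put $t=100$, so that $(1-\varepsilon/2)^t<1/5000$, and construct the sets $X_\sigma$ to depth 4. We shall apply Lemma 3 at most 20 times, always avoiding the earlier seeds. This is allowed because $40t=4000\le\varepsilon m/2$.

Six words of length 4 are *balanced*, meaning that each color occurs twice. Every other word of length 4 has a terminal prefix $aaa$, $aaba$, $abaa$ or $baaa$, where $\{a,b\}=\{1,2\}$. For each of these eight terminal words $\sigma a$ we have
$$X_\sigma\subseteq S_a:=X_{aa}\cup X_{aba}\cup X_{baa}.$$
The sets $S_1$ and $S_2$ are disjoint, because none of the words $11,121,211,22,212,122$ is a prefix of another.

*Seeds for the terminal words.* For each of the eight words $\sigma a$ with $X_{\sigma a}\ne\emptyset$, apply Lemma 3 to $\sigma$, $a$ and $w_\sigma$. Let $Q_1$ be the set of nodes of these seeds. Let $M_a$ be the set of nodes of $S_a\setminus Q_1$ dominated in color $a$ by the heads of these seeds of color $a$. The sets $M_1$ and $M_2$ are disjoint.

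*Seeds for the balanced words.* Let $X$ be the union of the six balanced sets $X_\omega$, with $Q_1\cup M_1\cup M_2$ removed. If $|X|<m$, put $Q=Q_1$, $E=X$ and $F=\emptyset$.

Otherwise, take $\mu$ and $E$ from Lemma 6, and apply Lemma 3 to $\omega$, $a$ and $\mu$, for every balanced $\omega$ and both colors $a$. Let $Q$ be the set of nodes of all seeds, including those of $Q_1$. Let $F$ be the set of nodes of $X\setminus Q$ that, for both $a=1$ and $a=2$, are dominated in color $a$ by the heads of the seeds of color $a$. Then
$$\mu(X\setminus F)\le\frac{12}{5000}+\frac{4000}m<0.005 .$$

*Growing the pieces.* Put $U=X\setminus(F\cup E\cup Q)$. If $|X|<m$, then $F\cup U$ is empty. Otherwise, Lemmas 6 and 5 partition $F\cup U$ into pieces rooted in $F$. Attach each of these pieces, in its own color, to the head of a seed of that color.

Next attach each node of $M_a\setminus Q$, in color $a$, to the head of a seed of color $a$. If $\sigma a$ is one of the eight terminal words and $v\in X_{\sigma a}$, then
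$$w_\sigma\big(\Gamma_a^-(v)\cap(M_a\setminus Q)\big)\ge\frac16-\frac1{5000}-\frac{4000}m>0 .$$
So every such $v$ that is still uncovered can be attached in color $a$, as a leaf, to a node of $M_a\setminus Q$.

Each of the at most $20t$ seeds has grown into a planted piece, and these pieces are disjoint. Every remaining node is discarded or lies in $E$, and we make it a piece by itself. There are at most $20t+17m$ pieces in all. □

## 4. Algorithm and Bounds

Let $G$ now be semicomplete. Denote by $\pi_k(n)$ the bound $2q\log^* n+n_0$ from Theorem 3 if $k\ge3$, and the constant $C$ from Theorem 4 if $k=2$. These theorems apply to every induced subgraph of $G$, once one arc is deleted from each pair of opposite arcs.

For a king $x$, let $LB(x)$ be the minimum changeover cost of a path from $r$ to $x$. Every spanning arborescence contains such a path, so $LB(x)\le opt$. The following algorithm gives the corresponding upper bound.

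**Algorithm 1** MinCCA on semicomplete digraphs.

1. Choose a king $x$, taking $x=r$ if $r$ is a king.
2. Find a path $P$ from $r$ to $x$ of cost $LB(x)$.
3. Let $N_1$ be the set of out-neighbors of $x$ not on $P$, and $N_2$ the set of all other nodes not on $P$.
4. Partition each of $N_1$ and $N_2$ into at most $\pi_k(n)$ planted pieces.
5. Attach the root of each piece of $N_1$ to $x$.
6. Attach the root of each piece of $N_2$ to one of its in-neighbors in $\Gamma^+(x)$.
7. Return the union $T$ of $P$, the pieces and the attaching arcs.

We say that $D$ satisfies the *triangle inequality* if $d_{ab}\le d_{ae}+d_{eb}$ for all colors $a,b,e$. Unlike the condition of the same name in [11], this one concerns the matrix alone. Uniform costs satisfy it.

**Theorem 5.** *Let $k$ be fixed, let $G$ be a $k$-colored semicomplete digraph, and let $D$ have zero diagonal. For every king $x$,*
$$LB(x)\;\le\;opt\;\le\;LB(x)+4\,d_{\max}\,\pi_k(n).$$
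*If $r$ is a king, or if $D$ satisfies the triangle inequality, then Algorithm 1 runs in polynomial time. It returns an arborescence of cost at most $opt+O(d_{\max}\log^* n)$, and at most $opt+O(d_{\max})$ when $k=2$.*

*Proof.* Run steps 2–7 with any king $x$. Step 6 is possible because $x$ is a king, and the in-neighbor chosen there lies on $P$ or in $N_1$. So every node is reached from $r$ in $T$, and every node other than $r$ has exactly one entering arc. Thus $T$ is a spanning arborescence.

Charge each pair of consecutive arcs to its second arc. The arcs of $P$ receive $LB(x)$ in total. An arc of a piece that does not leave the root of that piece follows an arc of the same color, and receives 0. Since the pieces are planted, at most two arcs per piece remain: its attaching arc and the arc leaving its root. There are at most $2\pi_k(n)$ pieces, so $d(T)\le LB(x)+4d_{\max}\pi_k(n)$.

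For the running time, only step 2 needs an argument, and it is trivial when $x=r$. Otherwise we proceed as for reload cost paths [1, 12]. A cheapest walk from $r$ to $x$ is found as a shortest path in the line digraph of $G$. Deleting a closed subwalk at either end only removes non-negative terms. Deleting one in the interior does not increase the cost, by the triangle inequality. The walk therefore yields a path of cost $LB(x)$. □

When the root is a king we have $LB(r)=0$. Theorem 1(ii) then shows that, for uniform costs and $k\ge3$, the gap $opt-LB(x)$ can indeed be of order $\log^* n$.

## 5. Conclusions

For uniform costs and any fixed number $k\ge3$ of colors, we have shown that the best additive error attainable in polynomial time for MinCCA on tournaments is $\Theta(\log^* n)$, unless P=NP. The same function gives the worst-case optimum when the root is a king, and the worst-case number of monochromatic arborescences in a partition. With two colors all three quantities are bounded. The constants in our upper bounds are large, and we make no claim about the practical performance of Algorithm 1.

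We leave two questions open. The first is whether MinCCA with uniform costs can be solved exactly in polynomial time on 2-colored tournaments. The second concerns a freely chosen root: the optimum on tournaments is then bounded for two colors, by Theorem 5, and unbounded for four, by Theorem 1(iii), but we have not settled the case of three colors.

## References

[1] E. Amaldi, G. Galbiati, and F. Maffioli. On minimum reload cost paths, tours, and flows. *Networks*, 57(3):254–260, 2011.

[2] N. Alon and J.H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[3] L. Beaudou, L. Devroye, and G. Hahn. A lower bound on the size of an absorbing set in an arc-coloured tournament. arXiv:1708.08891, 2017.

[4] N. Bousquet, W. Lochet, and S. Thomassé. A proof of the Erdős–Sands–Sauer–Woodrow conjecture. *Journal of Combinatorial Theory (B)*, 137:316–319, 2019.

[5] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^* n$-hard to approximate. *Journal of the ACM*, 52(4):538–551, 2005.

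[6] P. Colinot and A. Newman. Elections, fractional dichromatic number and domination in tournaments and digraphs. arXiv:2609.35186, 2026.

[7] P. Erdős, A. Gyárfás, and L. Pyber. Vertex coverings by monochromatic cycles and trees. *Journal of Combinatorial Theory (B)*, 51:90–95, 1991.

[8] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5(4):691–703, 1976.

[9] D. Fisher and J. Ryan. Probabilities within optimal strategies for tournament games. *Discrete Applied Mathematics*, 56:87–91, 1995.

[10] G. Galbiati, S. Gualandi, and F. Maffioli. On minimum changeover cost arborescences. In *Proc. International Symposium on Experimental Algorithms*, LNCS 6630, pages 112–123, 2011.

[11] G. Galbiati, S. Gualandi, E. Traversi, and F. Baumann. Complexity and exact solution approaches to the minimum changeover cost arborescence problem. Preprint, Optimization Online.

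[12] L. Gourvès, A. Lyra, C. Martinhon, and J. Monnot. The minimum reload s–t path, trail and walk problems. *Discrete Applied Mathematics*, 158(13):1404–1417, 2010.

[13] D. Gözüpek, S. Özkan, C. Paul, I. Sau, and M. Shalom. Parameterized complexity of the MINCCA problem on graphs of bounded decomposability. *Theoretical Computer Science*, 690:91–103, 2017.

[14] D. Gözüpek, H. Shachnai, M. Shalom, and S. Zaks. Constructing minimum changeover cost arborescences in bounded treewidth graphs. *Theoretical Computer Science*, 621:22–36, 2016.

[15] D. Gözüpek, M. Shalom, A. Voloshin, and S. Zaks. On the complexity of constructing minimum changeover cost arborescences. *Theoretical Computer Science*, 540–541:40–52, 2014.

[16] P.E. Haxell and Y. Kohayakawa. Partitioning by monochromatic trees. *Journal of Combinatorial Theory (B)*, 68:218–222, 1996.

[17] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proc. 36th IEEE Symposium on Foundations of Computer Science*, pages 538–545, 1995.

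[18] H.G. Landau. On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics*, 15:143–148, 1953.

[19] R. Panigrahy and S. Vishwanathan. An $O(\log^* n)$ approximation algorithm for the asymmetric $p$-center problem. *Journal of Algorithms*, 27(2):259–268, 1998.

[20] B. Sands, N. Sauer, and R. Woodrow. On monochromatic paths in edge-coloured digraphs. *Journal of Combinatorial Theory (B)*, 33:271–275, 1982.
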